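# Network design with congestion and economies of scale: random loading limits the lock-in of iterative optimization-assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative optimization-assignment heuristic sizes every link for its current flow, lets traffic return to equilibrium, and repeats. Under economies of scale it can lock into a network whose cost exceeds the optimum by a power of the number $k$ of trips. We analyze a variant that loads the trips in random order, sizes links with a common growth factor, and offers unbuilt links at their average cost. Travel times are of BPR type, and every link is assumed to have a return path of comparable cost. On planar networks, with arbitrary trips and concave investment costs that may differ from link to link, the expected cost is $O(\log^7 k)$ times the optimum. On nearly homogeneous networks with investment costs $l_az_a^m$, the ratio is constant if all trips share an origin and $1/2\le m<1$. It is $O(\log^{1/4}k)$ for arbitrary trips if such a network is two-dimensional and $3/4\le m<1$. The planar bound fails if the random order, the return paths or planarity is dropped.

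*Key words:* Network Design, Bilevel Programming, Economies of Scale, Randomized Heuristics, Planar Networks.

## 1. Introduction

Roads are commonly planned one at a time. Each link receives the capacity that its traffic justifies, travellers adjust their routes, and the capacities are revised. Marcotte [16] studied this iteration, under the name H2, as a heuristic for the bilevel network design problem; see also Friesz and Harker [10]. For linear investment costs and congestion of degree $p$ he proved that its worst-case ratio is $p+1$, and he found it almost optimal in experiments. Gairing, Harks and Klimm [11] later obtained better ratios for linear costs by other methods, and proved the problem APX-hard.

Marcotte singled out concave investment costs as an important case for which no efficient procedure was available. The iteration then has a defect of a different kind. A busy link is made faster and attracts more traffic, while an empty link is never built. Early accidents become permanent, which is the lock-in described by Arthur [2]. The successive linearization method of Yaged [19] for concave flows has the same weakness.

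We ask whether link-by-link planning can still come close to the global optimum. We show that in several settings it can, if demand is introduced gradually and in random order. Our procedure, H2R, uses only shortest paths, traffic assignments and one-link capacity calculations. It needs only $1+\lceil\log_2k\rceil$ loadings for $k$ unit trips, and any number of H2 iterations may be run between them.

Suppose that every link has a return path of comparable cost, as in a network of two-way roads. We prove the following bounds on the ratio of the expected cost to the optimum, for fixed $p$.

1. On planar networks the ratio is $O(\log^7k)$, for all trip matrices and all concave investment costs satisfying Assumption 1 (Proposition 6).
2. Let investment costs have exponent $m<1$, let the network be nearly homogeneous (Assumption 3), and put $\theta=m(p+1)/(m+p)$. With a single origin and $\theta>1/2$, the ratio is constant on every topology (Proposition 8).
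3. With the same costs, on a network of dimension $D\ge1$ and with $\theta>1-1/(2D)$, the ratio is $O(\log^{1-\theta}k)$ for all trip matrices. It is constant if trip lengths lie within a bounded factor of one another (Proposition 9).

Without the equilibrium constraint, the problem is known as buy-at-bulk network design. On undirected networks, algorithms built on global structures give ratios that are logarithmic for homogeneous costs [3, 9], constant if in addition there is one origin [13], and polylogarithmic in general [6]. See [12] for recent work and [1] for hardness. Our first bound is weaker than these. Its interest is that it holds for the link-by-link iteration itself.

The closest earlier work is that of Charikar and Karagiozova [4], to whom the idea of routing trips in random order with inflated demands is due. Their greedy algorithm never revises a route. For unit demands they prove ratios of $\exp O(\sqrt{\log k\log\log k})$ on general undirected networks and $O(\log^2k)$ with one origin. Arrivals combined with selfish rerouting were studied for single-origin cost sharing by Charikar et al. [5]. We know of no earlier polylogarithmic guarantee for a form of H2 under economies of scale.

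The proofs treat lock-in as overfitting. A loading round can raise the potential of H2 only to the extent that the network serves the trips already loaded better than the others. We bound this advantage simultaneously for all networks that the iteration could have built. In the planar case this is done by counting distance patterns with the labels of Thorup [17].

Section 2 states the model and Section 3 the procedures. Section 4 contains the upper bounds and the examples that delimit them.

## 2. Mathematical formulation

The network is connected and has a set $A$ of one-way links. There are $k\ge2$ trips of unit demand. Trip $i$ goes from $s_i$ to $t_i\ne s_i$, and several trips may have the same ends. Link $a$ has flow $v_a$ and capacity $z_a$. A link of zero capacity is closed.

**Assumption 1.** The travel time on link $a$ is
$$S_a(v_a/z_a)=\alpha_a+\beta_a(v_a/z_a)^p,\qquad \alpha_a\ge0,\quad \beta_a>0,\quad p>0.$$
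The investment cost $g_a$ is concave, nondecreasing and unbounded on $[0,\infty)$, with $g_a(0)=0$. A jump at zero, that is, a fixed charge, is allowed.

Let $v(z)$ be the user-equilibrium link flow for a capacity vector $z$ that leaves every trip an open path. The bilevel problem is
$$F^*=\inf_z F(v(z),z),\qquad F(v,z)=\sum_{a\in A}\big[v_aS_a(v_a/z_a)+g_a(z_a)\big].\tag{1}$$

For a single link and a flow $v>0$, define
$$h_a(v)=\min_{z>0}\big[\beta_av^{p+1}z^{-p}+g_a(z)\big],\tag{2}$$
and let $\zeta_a(v)$ be a minimizer. Put $h_a(0)=\zeta_a(0)=0$. Substituting $x=v/z$ gives
$$h_a(v)=\inf_{x>0}\,[\beta_ax^pv+g_a(v/x)].$$
Hence $h_a$ is concave and nondecreasing, and therefore subadditive. The same holds for
$$C_a(v)=\alpha_av+h_a(v),\qquad U_a(v)=\alpha_av+\frac{h_a(v)}{p+1}\le C_a(v).$$
We write $C$ and $U$ for the sums of these functions over all links.

The system-optimal value $C^*$ is the minimum of $C$ over feasible flows, and $C^*\le F^*$. By concavity the minimum is attained by a routing that gives each trip one simple path. We fix such a routing and denote its link flows by $v^*$. It is used only in the analysis.

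**Assumption 2.** There is $\chi\ge1$ such that every link $a$ has a path $P_a$ from its head to its tail with
$$\sum_{b\in P_a}C_b(v)\le\chi\,C_a(v)\quad\text{for all }v\ge0.$$

If every link has an opposite link with the same data, then $\chi=1$. A grid of comparable one-way streets in which one can go around the block has bounded $\chi$.

The next assumption is not used for the planar bound. If $g_a(z)=l_az^m$ with $0<m<1$, then, as computed in [16],
$$h_a(v)=d_av^\theta,\qquad \theta=\frac{m(p+1)}{m+p}<1,\qquad d_a=(p+m)\Big(\frac{\beta_a}{m}\Big)^{\frac m{m+p}}\Big(\frac{l_a}{p}\Big)^{\frac p{m+p}}.\tag{3}$$

**Assumption 3.** The investment costs have this form, and there are $\alpha\ge0$ and $\Lambda\ge1$ such that $\alpha d_a\le\alpha_a\le\Lambda\alpha d_a$ for all $a$.

We call such a network *nearly homogeneous*. The assumption holds with $\Lambda=1$ if $\alpha_a$, $\beta_a$ and $l_a$ are proportional to the physical length of the link. It also holds for arbitrary $\beta_a$ and $l_a$ if all $\alpha_a$ vanish.

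## 3. Heuristic procedures

### 3.1. Heuristic H2

One iteration of H2 takes a feasible flow $v$, sets $z_a=\zeta_a(v_a)$ on every link, and replaces $v$ by $v(z)$. Let
$$\tau_a(v_a)=S_a\big(v_a/\zeta_a(v_a)\big)$$
be the travel time on a link sized for its flow, with $\tau_a(0)=\infty$. The following lemma uses the potential introduced in [16, Section 4.4].

**Lemma 1.** *Let Assumption 1 hold.*

(a) *If $v>0$ and $v'\ge0$, then $U_a(v')\le U_a(v)+\tau_a(v)(v'-v)$. In particular, $v\,\tau_a(v)\le U_a(v)$.*

(b) *If $v$ is a feasible flow and $z=\zeta(v)$, then $U(v(z))\le U(v)$ and $F(v(z),z)\le(p+1)U(v)$.*

**Proof.** Put
$$J_a(v,z)=\alpha_av+\frac{\beta_av^{p+1}z^{-p}+g_a(z)}{p+1},\qquad J_a(0,0)=0,$$
and let $J$ be the sum over all links. We have $U_a\le J_a(\cdot,z)$, with equality at $v$ when $z=\zeta_a(v)$. The derivative of $J_a(\cdot,z)$ at that point is $\tau_a(v)$. Thus $\tau_a(v)$ lies between the one-sided derivatives of the concave function $U_a$. This proves (a), the last claim being the case $v'=0$.

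The equilibrium $v(z)$ minimizes $J(\cdot,z)$ over the feasible flows on open links. Therefore
$$U(v(z))\le J(v(z),z)\le J(v,z)=U(v).$$
Since $F\le(p+1)J$, part (b) follows. □

### 3.2. Heuristic H2R

Fix in advance a schedule of integers $1=q_0<q_1<\dots$ ending at $k$, with $q_{j+1}\le2q_j$. One may add a single trip at a time, or double the number of trips in each round. When $q$ trips have been loaded, each is given demand $k/q$. Thus every link is sized for its present traffic multiplied by a common growth factor.

**Algorithm H2R**

*Step 1 (Initialization).* Order the trips uniformly at random. Send $k$ units between the ends of the first trip, along a path that is shortest for the lengths $C_a(k)$. Call this flow $v$, and set $q=1$.

*Step 2 (Adjustment).* Perform any number of H2 iterations, possibly none, with demand $k/q$ for each loaded trip. If $q=k$, output $z=\zeta(v)$ and $v(z)$, and STOP.

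*Step 3 (Loading).* Let $q+r$ be the next number in the schedule, and put
$$\kappa=\frac{k}{q+r},\qquad u_a=\frac{C_a(\kappa)}{\kappa},\qquad w_a=\min\{\tau_a(v_a),u_a\}.\tag{4}$$
Give each of the next $r$ trips a path that is shortest for the lengths $w$. If $n_a$ of these paths use link $a$, replace $v_a$ by
$$v_a'=\frac{q}{q+r}\,v_a+\kappa n_a.$$
Replace $q$ by $q+r$ and return to Step 2. △

A new trip thus sees the current travel time of each link, capped by the average cost of a link built for that trip alone. Tie-breaking and the number of iterations in Step 2 may depend on the past, but not on the order of the trips still to be loaded. Our upper bounds remain valid if Step 2 uses any other such operation that keeps the flow feasible and does not increase $U$.

We denote the cost of the output by $F^{\mathrm R}$. By Lemma 1, it is at most $p+1$ times the final value of $U$.

In a given loading round, let $I$ be the set of the $q$ trips already loaded and $I'$ the set of the $r$ new ones. Let $\delta(i)$ be the distance from $s_i$ to $t_i$ for the lengths $w$. We write $\langle\delta\rangle_X$ for the average of $\delta$ over a set $X$ of trips.

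**Lemma 2.** *Let Assumption 1 hold. After Step 1, $\mathbb E\,U(v)\le C^*$. In every loading round,*
$$U(v')\le U(v)+\kappa r\big(\langle\delta\rangle_{I'}-\langle\delta\rangle_I\big)\tag{5}$$
*and*
$$k\langle\delta\rangle_I\le U(v).\tag{6}$$

**Proof.** The optimal path of the first trip contains link $a$ with probability $v_a^*/k$. By concavity,
$$\mathbb E\,U(v)\le\sum_a\frac{v_a^*}{k}\,C_a(k)\le C^*.$$

Now put $\lambda=r/(q+r)$. We claim that
$$U_a(v_a')\le U_a(v_a)+w_a(\kappa n_a-\lambda v_a).\tag{7}$$
If $w_a=\tau_a(v_a)$, this is Lemma 1(a). Otherwise $w_a=u_a<\tau_a(v_a)$, and subadditivity gives
$$U_a(v_a')\le U_a((1-\lambda)v_a)+n_aU_a(\kappa).$$
The first term is at most $U_a(v_a)-\lambda w_av_a$, by Lemma 1(a) if $v_a>0$ and trivially if $v_a=0$. The second is at most $n_a\kappa w_a$. This proves (7).

Sum (7) over the links. The new trips use shortest paths, so $\sum_aw_an_a=r\langle\delta\rangle_{I'}$. The flow $v$ carries $k/q$ units for each trip of $I$, so $\sum_aw_av_a\ge k\langle\delta\rangle_I$. Since $\lambda k=\kappa r$, we obtain (5). Finally, $\sum_aw_av_a\le U(v)$ by Lemma 1(a), which gives (6). □

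If $w$ were independent of the order, the difference in (5) would have mean zero. It remains to control the dependence.

## 4. Worst-case analysis of the heuristics

For a loading round, put
$$\bar r=\min\{q,k-q\}.$$
To sum over rounds, we assign to each round the $r$ positions $n=q+1,\dots,q+r$. For each of these positions,
$$\kappa\le\frac kn,\qquad \frac1{\bar r}\le\max\Big\{\frac2n,\ \frac1{k-n+1}\Big\}.\tag{8}$$

### 4.1. Planar networks

The first lemma says that planar networks have few approximate distance patterns. Its proof is Thorup's construction [17], restricted to one scale and to a set of marked nodes. We include it because the bound must not depend on the size of the network.

We use the following form of the separator theorem [15, 17]. In a planar graph with a rooted spanning tree and nonnegative node weights, there are three paths of the tree, each starting at the root, whose removal leaves no component with more than half the total weight.

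**Lemma 3.** *For $N\ge1$ and $0<\varepsilon\le1/4$ there is a family $\mathcal R$ of binary relations on $\{1,\dots,N\}$ with*
$$\ln|\mathcal R|=O\big(N\varepsilon^{-1}\log^2(2N/\varepsilon)\big)$$
*and the following property. Take any planar network with nonnegative link lengths, any $N$ marked nodes numbered $1,\dots,N$, and any $\Delta>0$. Then some $R\in\mathcal R$ contains all ordered pairs of marked nodes at distance at most $\Delta$, and no pair at distance greater than $(1+2\varepsilon)\Delta$.*

**Proof.** Delete the links longer than $\Delta$. This preserves the distances that are at most $\Delta$ and decreases no distance. Treat each weakly connected component separately.

*Layers.* Choose a root, and let $V_0$ be the set of nodes within distance $\Delta$ from it. For $i\ge1$, let $V_i$ consist of the remaining nodes whose distance *to* the earlier layers ($i$ odd), or *from* the earlier layers ($i$ even), is at most $\Delta$. These layers exhaust the component.

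The corresponding shortest-path forests combine into a rooted spanning tree. A tree path starting at the root meets each layer in at most one directed path, of length at most $\Delta$.

Let $G_i$ be the subnetwork induced by $V_i\cup V_{i+1}\cup V_{i+2}$. Every directed path of length at most $\Delta$ lies in some $G_i$. Indeed, let $x$ be a node of the path in the lowest layer $V_i$ that it meets. The nodes before $x$ have been placed by the next odd step, and those after $x$ by the next even step.

*Separating paths.* Let $Y$ be a nonempty set of marked nodes of $G_i$. Apply the separator theorem to the subnetwork on $V_0\cup\dots\cup V_{i+2}$, with weight one on $Y$ and zero elsewhere. We obtain at most nine directed paths of $G_i$, each of length at most $\Delta$, whose removal leaves at most $|Y|/2$ nodes of $Y$ in each weak component of $G_i$. Assign these paths to every node of $Y$. Then repeat the construction in $G_i$ for each nonempty intersection of $Y$ with one of these components.

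Start this recursion, for each $i$, from all the marked nodes of $G_i$. A marked node lies in at most three of the $G_i$, so it is assigned $O(\log2N)$ paths.

Suppose that marked nodes $s$ and $t$ are joined by a directed path $P$ in $G_i$. They stay in the same set $Y$ as long as $P$ avoids the separating paths. The recursion terminates, so $P$ meets a path assigned to both.

*Records.* Let $Q$ be a path assigned to $s$, and let $\pi(x)\in[0,\Delta]$ be the length of $Q$ up to its node $x$. For every integer $j$ with $|j|\le2/\varepsilon+1$, record the following nodes when they exist:

- $x_j(s,Q)$, the first node $x$ of $Q$ with $\operatorname{dist}(s,x)-\pi(x)\le j\varepsilon\Delta$;
- $y_j(s,Q)$, the last node $y$ of $Q$ with $\operatorname{dist}(y,s)+\pi(y)\le j\varepsilon\Delta$.

Put $(s,t)$ in $R$ if there are a path $Q$ assigned to both nodes and integers $j,j'$ with $(j+j')\varepsilon\le1+2\varepsilon$, such that $x_j(s,Q)$ precedes or equals $y_{j'}(t,Q)$. Travelling along $Q$ between these two nodes shows that $\operatorname{dist}(s,t)\le(1+2\varepsilon)\Delta$ in that case.

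Conversely, if $\operatorname{dist}(s,t)\le\Delta$, a shortest path meets such a $Q$ at some node $x$. Round $\operatorname{dist}(s,x)-\pi(x)$ and $\operatorname{dist}(x,t)+\pi(x)$ up to multiples $j\varepsilon\Delta$ and $j'\varepsilon\Delta$. These values of $j$ and $j'$ show that $(s,t)\in R$.

*Counting.* There are $O(N\varepsilon^{-1}\log2N)$ records. To determine $R$ it suffices to know, for each record, its type, the marked node, the index of $Q$, the integer $j$, and the rank of the recorded node among the recorded nodes of $Q$. This takes $O(\log(2N/\varepsilon))$ bits per record. Let $\mathcal R$ consist of all relations that have such a description. □

**Lemma 4.** *Let $\mathcal X$ be a nonempty family of subsets of a finite set $T$. Let $B$ be a uniformly random subset of $T$ of size $b$, where $1\le b\le|T|/2$. For $0<\varepsilon\le1/4$,*
$$\mathbb E\max_{X\in\mathcal X}\Big[\langle1_X\rangle_B-(1+3\varepsilon)\langle1_X\rangle_{T\setminus B}\Big]\le\frac{3\ln|\mathcal X|}{\varepsilon b}.$$

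**Proof.** Put $\mu_X=b|X|/|T|$ and $Z_X=|X\cap B|-(1+\varepsilon)\mu_X$. Exponential moments for sampling without replacement are at most those for sampling with replacement [14, Theorem 4]. Hence
$$\mathbb E\,e^{\varepsilon|X\cap B|}\le e^{(e^\varepsilon-1)\mu_X}\le e^{\varepsilon(1+\varepsilon)\mu_X}.$$
Thus $\mathbb E\,e^{\varepsilon Z_X}\le1$, and Jensen's inequality gives $\mathbb E\max_XZ_X\le\varepsilon^{-1}\ln|\mathcal X|$.

Let $\gamma=1-(1+\varepsilon)b/|T|$, so that $\gamma\ge3/8$. Writing $|X|=|X\cap B|+|X\setminus B|$, we find
$$\frac{Z_X}{\gamma b}=\langle1_X\rangle_B-\Big(1+\frac\varepsilon\gamma\Big)\langle1_X\rangle_{T\setminus B}.$$
The result follows because $1/\gamma\le3$. □

The next proof uses the second-sample argument of Vapnik and Chervonenkis [18].

**Lemma 5.** *Let the network be planar, let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/4$. In every loading round,*
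$$\mathbb E\langle\delta\rangle_{I'}\le(1+16\varepsilon)\,\mathbb E\langle\delta\rangle_I+\frac{KC^*}{\kappa\bar r},\qquad K=O\big(\chi\,\varepsilon^{-3}\log^3(k/\varepsilon)\big).$$

**Proof.** Let $B$ consist of the $\bar r$ trips that follow $I$ in the random order, and let $T=I\cup B$. Given the past, $\delta$ is fixed, and both $I'$ and $B$ are uniform samples of the unloaded trips. Therefore
$$\mathbb E\langle\delta\rangle_{I'}=\mathbb E\langle\delta\rangle_B.$$

Let $H$ be the union of the optimal paths of the trips in $T$, and put $W=\sum_{a\in H}u_a$. Since $|T|\le2q\le2k/\kappa$, link $a$ belongs to $H$ with probability at most $\min\{1,2v_a^*/\kappa\}$. As $C_a$ is concave and nondecreasing,
$$\kappa\,\mathbb EW\le\sum_a\min\{1,2v_a^*/\kappa\}\,C_a(\kappa)\le2C^*.\tag{9}$$

Now condition on the set $T$. Then $H$ and $W$ are fixed, and $B$ is a uniform subset of $T$ of size $\bar r\le|T|/2$. The lengths $w$ remain random, but they always satisfy $0\le w\le u$. In particular, $\delta\le W$ on $T$.

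*Marked nodes.* Fix $\Delta\in[W/k,W]$. Call a trip of $T$ *long* if its optimal path has $u$-length greater than $\Delta$. Regard $H$ as an undirected graph whose edges are segments of lengths $u_a$. Choose a maximal set of ends of long trips with mutual distances in $H$ greater than $\varepsilon\Delta/\chi$. Mark these nodes, and let $N$ be their number.

The open balls of radius $\varepsilon\Delta/(2\chi)$ about the marked nodes are disjoint. Each contains a part of $H$ of length at least its radius, because its component has total length greater than $\Delta$. Hence
$$N\le\min\{2k,\ 2\chi W/(\varepsilon\Delta)\}.\tag{10}$$
Associate each end of a long trip with a nearest marked node in $H$. By Assumption 2, the $w$-distance between the two is at most $\varepsilon\Delta$ in both directions. None of these choices depends on $B$ or on $w$.

*One scale.* For each relation $R$ of Lemma 3, let $X_R$ be the set of long trips whose associated pair is not in $R$. These sets form a family $\mathcal X$ that does not depend on $B$ or $w$. If there is no long trip, take $\mathcal X=\{\emptyset\}$.

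Apply Lemma 3 to the lengths $w$ and the threshold $(1+2\varepsilon)\Delta$. Since $(1+2\varepsilon)^2+2\varepsilon\le1+7\varepsilon$, some $X\in\mathcal X$ satisfies
$$\{i\in T:\delta(i)>(1+7\varepsilon)\Delta\}\subseteq X\subseteq\{i\in T:\delta(i)>\Delta\}.\tag{11}$$
Let $M(\Delta)$ be the maximum in Lemma 4 for this family. Lemmas 3 and 4, with (10), give
$$\mathbb E[M(\Delta)\mid T]\le O\Big(\frac{\chi W\log^2(k/\varepsilon)}{\varepsilon^3\,\bar r\,\Delta}\Big).\tag{12}$$

*All scales.* By (11),
$$\frac{\langle\delta\rangle_B}{1+7\varepsilon}=\int_0^W\big\langle1_{\{\delta>(1+7\varepsilon)\Delta\}}\big\rangle_B\,d\Delta\le\frac Wk+(1+3\varepsilon)\langle\delta\rangle_I+\int_{W/k}^WM(\Delta)\,d\Delta.$$
Take expectations, using (12) and then (9). The integral of $1/\Delta$ contributes $\ln k$, and $(1+7\varepsilon)(1+3\varepsilon)\le1+16\varepsilon$. This proves the lemma. □

**Proposition 6.** *On a planar network satisfying Assumptions 1 and 2,*
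$$\mathbb E\,F^{\mathrm R}\le c\,(p+1)\,\chi\,(\log k)^7\,F^*,$$
*where $c$ is an absolute constant.*

**Proof.** Take $\varepsilon=1/(4\log_2k)$, so that $K=O(\chi\log^6k)$. Inequalities (5) and (6), with Lemma 5, give
$$\mathbb E\,U(v')\le\Big(1+\frac{16\varepsilon r}{q+r}\Big)\mathbb E\,U(v)+\frac r{\bar r}\,KC^*.$$
Step 2 does not increase $U$. By (8), the sum of $r/(q+r)$ over all rounds is at most $\ln k$, and the sum of $r/\bar r$ is $O(\log k)$. The product of the factors in parentheses is therefore at most $e^4$.

Starting from $\mathbb E\,U\le C^*$, we end with $\mathbb E\,U=O(K\log k)\,C^*$. Lemma 1(b) and $C^*\le F^*$ complete the proof. □

### 4.2. Nearly homogeneous networks

In this subsection Assumptions 1, 2 and 3 hold, and the network need not be planar. Let $d(x,y)$ be the distance between nodes for the lengths $d_a$ of (3), ignoring directions.

Call a function $\rho$ on ordered pairs of nodes *admissible* if $0\le\rho\le d$ and $\rho$ satisfies the triangle inequality. It need not be symmetric. A *representation* of the trips is a finite list of sets $X$ of trips, with weights $\lambda_X\ge0$, such that every admissible $\rho$ can be written as
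$$\rho(s_i,t_i)=\sum_Xc_X1_X(i)\quad(i=1,\dots,k),\qquad|c_X|\le\lambda_X.\tag{13}$$
The coefficients may depend on $\rho$. The sets and the weights may not.

**Lemma 7.** *If $\theta>1/2$, then for every representation of the trips,*
$$\mathbb E\,F^{\mathrm R}\le c(\theta)\,(p+1)\Big(C^*+\chi\Lambda\sum_X\lambda_X|X|^\theta\Big).$$

**Proof.** By Lemmas 1 and 2, it suffices to sum the expected increments in (5). We separate the rounds into two kinds.

*Rounds with $\kappa^{\theta-1}<\alpha$.* These form an initial segment, possibly empty. In such a round,
$$\alpha_a\le w_a\le\alpha_a+d_a\kappa^{\theta-1}\le\alpha_a(1+\kappa^{\theta-1}/\alpha).$$
Let $A_0\le C^*$ be the sum, over all trips, of their distances for the lengths $\alpha_a$. Both $I$ and $I'$ are uniform samples of the trips. Hence the expected increment is at most $r\kappa^\theta A_0/(\alpha k)$. If the last of these rounds ends at position $n_0$, their total contribution is at most
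$$\frac{A_0}{\alpha k}\sum_{n\le n_0}\Big(\frac kn\Big)^\theta\le\frac{A_0\,(k/n_0)^{\theta-1}}{(1-\theta)\,\alpha}\le\frac{C^*}{1-\theta}.$$

*Rounds with $\kappa^{\theta-1}\ge\alpha$.* Now $u_a\le2\Lambda\kappa^{\theta-1}d_a$. By Assumption 2, the $w$-distance divided by $2\chi\Lambda\kappa^{\theta-1}$ is admissible, so (13) applies to it. Also $\mathbb E\langle\delta\rangle_{I'}=\mathbb E\langle\delta\rangle_{I^c}$, where $I^c$ is the set of all unloaded trips.

Fix a nonempty set $X$ of the representation and put $y=|X|/k$. Each of $\langle1_X\rangle_I$ and $\langle1_X\rangle_{I^c}$ is nonnegative, has mean $y$, and has variance at most $y/\bar r$. Therefore
$$\mathbb E\big|\langle1_X\rangle_{I^c}-\langle1_X\rangle_I\big|\le2\min\{y,\sqrt{y/\bar r}\}.$$
The total contribution of $X$ is thus at most
$$4\chi\Lambda\lambda_X\sum_{\text{rounds}}r\kappa^\theta\min\{y,\sqrt{y/\bar r}\}.$$

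We use (8). For positions $n\le k/2$ we have $1/\bar r\le2/n$. For positions $n>k/2$ we have $\kappa^\theta\le2$ and $1/\bar r\le2/(k-n+1)$. The sum over rounds is consequently at most
$$\sum_{n\le1/y}\Big(\frac kn\Big)^\theta y+\sum_{n>1/y}\Big(\frac kn\Big)^\theta\sqrt{\frac{2y}n}+2\sum_{n=1}^k\sqrt{\frac{2y}n}.$$
The first term is $O(|X|^\theta)$ because $\theta<1$. The second is $O(|X|^\theta)$ because $\theta>1/2$. The third is $O(|X|^{1/2})$. Summing over $X$ proves the lemma. □

**Proposition 8.** *Let Assumptions 1, 2 and 3 hold, with $\theta>1/2$. If all trips have the same origin, then*
$$\mathbb E\,F^{\mathrm R}\le c(\theta)\,(p+1)\,\chi\Lambda\,F^*.$$

**Proof.** Let $s$ be the origin. A concave nondecreasing cost is minimized by an extreme single-source flow [20], so we may take $v^*$ to be supported on a tree directed away from $s$. For each link $a=(x,y)$ of this tree, let $X_a$ be the set of trips using it.

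For admissible $\rho$, put $c_a=\rho(s,y)-\rho(s,x)$. The triangle inequality gives $|c_a|\le d_a$. Telescoping along the tree gives
$$\rho(s,t_i)=\sum_ac_a1_{X_a}(i).$$
Thus the sets $X_a$ with weights $d_a$ form a representation. Since $\sum_ad_a|X_a|^\theta\le C^*$, Lemma 7 applies. □

The condition $\theta>1/2$ means $m>p/(2p+1)$, so it holds for every $p$ when $m\ge1/2$.

We now allow arbitrary trips. Say that the network has *dimension* $D\ge1$, with constant $c_0$, if every $d$-ball of radius $R$ can be covered by $c_0(R/R')^D$ balls of radius $R'$, for all $0<R'\le R$. A network whose distances are within a constant factor of Euclidean distances in the plane has dimension 2, whether or not its links cross.

Call $d(s_i,t_i)$ the length of trip $i$, and let $d_{\max}$ and $d_{\min}$ be the extreme trip lengths. Put
$$L=2+\log_2\min\{k,\ d_{\max}/d_{\min}\}.$$

**Proposition 9.** *Let Assumptions 1, 2 and 3 hold on a network of dimension $D\ge1$, with $\theta>1-1/(2D)$. For every set of trips,*
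$$\mathbb E\,F^{\mathrm R}\le c(\theta,D,c_0)\,(p+1)\,\chi\Lambda\,L^{1-\theta}\,F^*.$$

**Proof.** We construct a representation with $\sum_X\lambda_X|X|^\theta=O(L^{1-\theta}C^*)$ and apply Lemma 7.

Each trip of length at most $d_{\max}/k$ forms a set by itself, with its length as weight. These sets contribute at most $d_{\max}\le C^*$.

Divide the other trips into classes with lengths in $[\Delta,2\Delta)$, where $\Delta$ is a power of 2. There are at most $L$ nonempty classes. In each class, choose a maximal set of origins at mutual distances greater than $\Delta/4$, and call them centres. Assign each trip of the class to a centre within $\Delta/4$ of its origin. The trips assigned to one centre form a *group*.

*Representing a group.* We use chaining, as in Dudley [7]. On a group $Y$, consider the distance
$$e(i,i')=d(s_i,s_{i'})+d(t_i,t_{i'}).$$
For admissible $\rho$, the function $\rho(i)=\rho(s_i,t_i)$ is 1-Lipschitz for $e$.

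For $j\ge0$, let $Y_j$ be a maximal subset of $Y$ with mutual distances greater than $2^{-j}\Delta$. All ends of trips in $Y$ lie in a ball of radius $3\Delta$. Covering this ball by balls of radius $2^{-j}\Delta/4$ shows that $|Y_j|=O(2^{2Dj})$.

Stop at a level where every trip is at distance zero from an element of $Y_j$, and attach each trip to that element. Give each element of $Y_{j+1}$ a parent in $Y_j$ within distance $2^{-j}\Delta$. To each element of $Y_j$ associate the set $X$ of trips that descend from it, with weight $2^{1-j}\Delta$.

These sets represent the group. At level zero the coefficient is the value of $\rho$, and at later levels it is the difference from the value at the parent. The sets of one level are disjoint, so Hölder's inequality gives
$$\sum_X\lambda_X|X|^\theta\le\sum_{j\ge0}2^{1-j}\Delta\,|Y_j|^{1-\theta}|Y|^\theta=O(\Delta|Y|^\theta).\tag{14}$$
The series converges because $2D(1-\theta)<1$.

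*Comparison with the optimum.* Let $v_a^\Delta$ be the number of trips of class $\Delta$ whose optimal path uses $a$. For a group $Y$ with centre $o$, put
$$\varphi_Y(x)=\min\{d(o,x),\Delta/2\}.$$
This function is at most $\Delta/4$ at the origins of $Y$ and equals $\Delta/2$ at its destinations.

For each $\xi\in(\Delta/4,\Delta/2)$, every trip of $Y$ uses a link leaving the set $\{\varphi_Y\le\xi\}$. By subadditivity, $|Y|^\theta$ is at most the sum of $(v_a^\Delta)^\theta$ over these links. Integrating over $\xi$, we get
$$\frac\Delta4|Y|^\theta\le\sum_{a=(x,y)}|\varphi_Y(y)-\varphi_Y(x)|\,(v_a^\Delta)^\theta.$$
The difference on the right is at most $d_a$, and it vanishes unless $x$ or $y$ is within $\Delta/2$ of $o$. By the dimension bound, this happens for only $O(1)$ centres of the class. Hence
$$\sum_{Y\text{ in class }\Delta}\Delta|Y|^\theta=O\Big(\sum_ad_a(v_a^\Delta)^\theta\Big).$$
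Finally, Hölder's inequality gives $\sum_\Delta(v_a^\Delta)^\theta\le L^{1-\theta}(v_a^*)^\theta$. Together with (14), this yields the required representation. □

For $D=2$ the condition is $m>3p/(4p+1)$. It holds for every $p$ when $m\ge3/4$, and for the usual exponent $p=4$ it reads $m>12/17$. In this range $L^{1-\theta}\le L^{1/4}$.

### 4.3. Limits of the guarantees

**Proposition 10.** *Fix $p>0$ and $0<m<1$. There is $c>0$ such that, in each of the following cases, there are instances satisfying Assumptions 1 and 3, with arbitrarily large $k$, on which the cost obtained is $\Omega(k^c)F^*$.*

(a) *H2 is started from equal capacities, on a planar network with one origin and $\chi=1$.*

(b) *H2R is run in a prescribed order instead of a random one, on a ring with one origin and $\chi=1$.*

(c) *H2R is run, in any order, on a nonplanar network with $\chi=1$.*

(d) *H2R is run, in any order, on a planar network with one origin and no return paths.*

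*In* (b)–(d), *one trip is loaded per round and Step 2 consists of any number of H2 iterations.*

**Proof.** In all four examples $\alpha_a=0$, and $\beta_a$ and $l_a$ are proportional to the stated lengths $d_a$. Then $C=(p+1)U$, and Lemma 1(b) gives $F^*=C^*$. An *edge* means a pair of opposite links.

(a) Join the origin to $k$ destinations by edges of length 1. Join each destination to a hub by an edge of length $1/k$. There is one trip to each destination.

With equal capacities, the direct routes form an equilibrium, and equilibrium link flows are unique. The first iteration closes all other links, and the cost stays at $k$. Routing the trips through one destination and the hub costs $O(k^\theta)$.

For the remaining cases, divide the lengths (4) by the common factor $(k/q)^{\theta-1}/\eta$, where $\eta=(p+1)/\theta>1$. A link used by $n\ge1$ loaded trips then has length $d_an^{\theta-1}$. An unused link has length $\eta_qd_a$, where
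$$\eta_q=\eta\,(1+1/q)^{1-\theta}\in[\eta,2\eta].$$

(b) Take a path $0,1,\dots,M$ of unit edges, and close it by an edge of length 2 between the origin $0$ and node $M$. Put
$$N=\lceil M^{1/(1-\theta)}\rceil,\qquad N'=\lceil M^{1/\theta}\rceil MN.$$
Load $N$ trips to node 1, then $N$ trips to node 2, and so on up to node $M$. Finish with $N'$ further trips to node $M$.

The first trip takes the unit link. For every later trip, the route along the path has length at most
$$MN^{\theta-1}+\eta_q\le1+\eta_q<2\eta_q.$$
The closing edge is therefore never opened, and the final cost is at least $M(N')^\theta$. On the other hand,
$$C^*\le2(N')^\theta+M(MN)^\theta\le3(N')^\theta.$$
The ratio is at least $M/3$, while $k$ is polynomial in $M$.

(c) There are a constant $c'>0$ and arbitrarily large graphs with $n$ nodes, $k\ge n^{1+c'}$ edges, and no cycle of length at most $2\eta+1$ [8]. Take such a graph and add a hub joined to all its nodes. All edges have length 1. Create one trip between the ends of each original edge.

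By induction, every trip takes its direct link. That link has length $\eta_q$. A route through the hub has length at least $2\eta_q$. Any other route has more than $2\eta$ links, each of length at least 1.

All open links have equal travel times, so the direct routes form an equilibrium and Step 2 changes nothing. The final cost is $k$. Routing every trip through the hub costs at most $2n(k/n)^\theta$, by concavity. The ratio is at least $\frac12(k/n)^{1-\theta}$, and $k/n\ge k^{c'/2}$ because $k\le n^2$.

(d) Take one-way links of length 1 from the origin to a hub and to each of $k$ destinations. Add one-way links of length $1/k$ from the hub to the destinations. There is one trip to each destination. Each trip prefers its direct link, so the final cost is $k$, whereas $C^*\le k^\theta+1$. □

## 5. Conclusion

Under economies of scale, the quality of iterative optimization-assignment depends on how demand enters the network. Loading it all at once, or in a bad order, can cost a power of the number of trips. Loading it at random, with a common growth factor, costs at most a polylogarithmic factor in expectation on planar networks with return paths. On nearly homogeneous networks with moderate economies of scale, the loss is constant for one origin and sublogarithmic for arbitrary trips in bounded dimension. The proofs compare the output with the system-optimal value $C^*$, so the bounds also hold against a planner who can dictate routes.

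We do not expect the exponent 7 in Proposition 6 to be sharp. We also do not know whether the factor $L^{1-\theta}$ in Proposition 9, or the restrictions on $\theta$ in Propositions 8 and 9, can be removed.
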